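# A Minimax View of OPD: Capped Optimism and the Optimal Reverse-KL Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. (2026) proved that optimistic least-squares distillation has reverse-KL regret $O(d_E\log(NK))$ after $K$ rollouts, where $N$ is the size of the model class and $d_E$ is an eluder complexity. We remove $d_E$ under the same assumptions, with no exponential dependence on the log-ratio bound $B$. With $A$ tokens, response length $T$ and noise level $\sigma\le1$, a capped form of optimism has regret

$$\tilde O\big(B(T+A)\log N+(BA\sigma^2KT)^{1/3}(\log N)^{2/3}\big)$$

for every finite class. The cube-root rate arises because the teacher's probabilities sum to one, so the sampled tokens reveal how much mass the others hold. Other choices of the cap give a sharper eluder bound and two coverage bounds. A lower bound shows that, under mild conditions on the parameters, the best of the four is minimax optimal up to a factor $O(\log^2(3KT))$.

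## 1 Introduction

In on-policy distillation (OPD), a student generates responses and a teacher scores the generated tokens (Agarwal et al., 2024; Lu and Thinking Machines Lab, 2025). Li et al. (2026) treat this process as KL-regularized reinforcement learning. Their main theorem bounds the regret of an idealized algorithm, Least Square Policy Distillation (LSPD), by $O(d_E\log(NK))$.

This guarantee is useful only when $d_E$ is small. For simple classes $d_E$ can be of order $KT$, and LSPD can then have linear regret (Remark 2). Greedy sampling avoids the eluder dimension, but its guarantee is exponential in the reward range (Wang et al., 2026). In distillation that range is large whenever the teacher favors a token that the reference model finds unlikely.

These analyses leave one source of information unused. A teacher is a probability distribution. If it hides mass on a token that the student rarely samples, it must remove that mass from other tokens. We use the estimated missing mass to decide how much optimism to allow. Our contributions are as follows.

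- **Regret without the eluder dimension.** Capped optimism has cube-root regret for every finite class. With exact teacher log-probabilities, its regret is $O(B(T+A)\log(N/\delta))$, regardless of $K$.
- **A sharper eluder bound.** Without a cap, the same algorithm needs the eluder dimension only at scale one. Its bound does not grow with $K$, and $T$ no longer multiplies the dimension.
- **A matching lower bound.** We determine the minimax regret jointly in $K,T,A,B,N$, the noise level $\sigma\le1$ and the eluder dimension, up to logarithmic factors.

## 2 Related Works

**Theory of On-Policy Distillation.** Li et al. (2026) is the closest work, and we keep its protocol, assumptions and regret. Di et al. (2026) prove logarithmic regret with several teachers, in tabular models or under an eluder condition. Sriraman et al. (2026) study corrupted expert labels in Hellinger distance. Liu et al. (2026) study the risk of the final policy. They obtain optimal rates from full teacher distributions and show that sampled-token feedback can cost an extra factor of the vocabulary size. Our term $BA\log N$ parallels their lower bound, and like them we clip losses along a trajectory.

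**KL-Regularized and Contextual Bandits.** Zhao et al. (2025) introduced the optimistic analysis behind LSPD, and Ji et al. (2026) nearly settled the multi-armed case. Wu et al. (2025) and Wang et al. (2026) analyze greedy sampling. Our rule (d) is a token-level counterpart of the latter result, and rule (c) is a form of $\varepsilon$-greedy exploration. For ordinary contextual bandits, the dimension-free rate is $\sqrt K$, even with a constant gap and no noise (Foster and Rakhlin, 2020).

We borrow several techniques. Charging regret to online estimation error follows Foster and Rakhlin (2020). Our estimator uses the weighted-majority idea of Littlestone and Warmuth (1994). Updating widths within a batch, before its labels arrive, follows Desautels et al. (2014). The counting argument for widths is due to Russo and Van Roy (2013). Our hard instances build on the hidden-action constructions of Agarwal et al. (2012), Foster and Rakhlin (2020) and Jia et al. (2024).

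## 3 Preliminaries

**Protocol.** The vocabulary $\mathcal Y$ has $A$ tokens. A prefix $x$ consists of a query and the tokens generated so far. In round $k$, the learner fixes a policy $\pi_k(\cdot|x)$, receives a query $q_k\sim\mathcal D$, and samples a response of at most $T$ tokens. Write $z_{k,t}=(x_{k,t},y_{k,t})$ for its $t$-th prefix–token pair. After the response is complete, the learner observes

$$\ell_{k,t}=r^*(z_{k,t})+\xi_{k,t},\qquad r^*(x,y)=\log\frac{\pi^*(y|x)}{\pi^{\rm ref}(y|x)}.$$

Here $\pi^*$ is the target, $\pi^{\rm ref}$ is a known reference policy, and $\xi_{k,t}$ is noise in the teacher's log-probability. Tokens outside the support of $\pi^{\rm ref}$ are ignored. Sums over $t$ run over generated tokens.

**Eluder Complexities.** Fix a class $\mathcal R$ of functions of $z=(x,y)$. Call $z_1,\dots,z_j$ *independent* if for each $i$ there are $r_i,r_i'\in\mathcal R$ with

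$$|r_i-r_i'|(z_i)>1,\qquad \sum_{i'<i}(r_i-r_i')^2(z_{i'})\le1.$$

The *unit-scale eluder dimension* is the greatest length of such a sequence, and $d\ge1$ denotes an upper bound on it.

The complexity used by Li et al. is, for a parameter $\lambda>0$,

$$d_E=\sup\sum_{k\le K}\sum_t\min\{1,U_{k-1}(z_{k,t})^2\},\qquad U_k(z)^2=\sup_{r,r'\in\mathcal R}\frac{(r-r')^2(z)}{\lambda+\sum_{i\le k}\sum_t(r-r')^2(z_{i,t})}.$$

The first supremum is over sequences of $K$ rollouts.

**Notation.** For a confidence level $\delta\in(0,1)$ and noise level $\sigma$, put

$$N=|\mathcal R|,\quad n=KT,\quad L=\log(4N/\delta),\quad s=\min\{1,\sigma\},\quad\bar\sigma=\max\{1,\sigma\},\quad\bar L=\bar\sigma^2L.$$

## 4 Methodology and Analysis

### 4.1 Normalization as a Source of Feedback

Call $r$ *normalized* if $\sum_y\pi^{\rm ref}(y|x)e^{r(x,y)}=1$ at every prefix. Since $r^*$ is normalized, we discard all other members of $\mathcal R$. This cannot increase $N$, $d$ or $d_E$.

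The following heuristic explains the cube root. Take $T=\sigma=1$, two tokens and $m$ queries. On one unknown query, the teacher moves mass $\epsilon$ to the rare token. Trying that token on every query costs about $m$, while ignoring it costs about $K\epsilon/m$. However, the common token's log-probability also falls by about $\epsilon$, which becomes visible once $K\epsilon^2/m\gtrsim1$. An undetected change therefore costs at most about $\sqrt{K/m}$, and $\min\{m,\sqrt{K/m}\}\le K^{1/3}$.

### 4.2 Capped Least Square Policy Distillation

The algorithm takes a cap $\theta$, specified in Theorem 1. Assume $\sigma>0$. For noiseless feedback, run it with $\sigma^2=1/(nL)$, which changes the bounds below by at most a constant factor.

**Algorithm 1 (Capped LSPD).** Set $\beta^2=17\sigma^2L$. In round $k$:

1. Form the distribution $\mu_k(r)\propto\exp\big(-\frac1{4\sigma^2}\sum_{i<k}\sum_t(r(z_{i,t})-\ell_{i,t})^2\big)$ on $\mathcal R$.
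2. For each $z$, let $\hat r_k(z)$ be a median of $r(z)$ under $r\sim\mu_k$.
3. At prefix $x$, let $\mathcal Z$ list all pairs from earlier rollouts together with the pairs along $x$. Define
$$b(y)=\max\Big\{|r-r'|(x,y):\ r,r'\in\mathcal R,\ \sum_{z\in\mathcal Z}(r-r')^2(z)\le\beta^2\Big\},\qquad b^\circ=b\,\mathbf 1\{b>1\}.$$
4. Compute the estimated weights and the missing mass,
$$\hat p(y)=\pi^{\rm ref}(y|x)e^{\hat r_k(x,y)},\qquad D=\Big(1-\sum_y\hat p(y)\Big)_+.$$
5. Sample from
$$\pi_k(y|x)\propto w(y):=\max\Big\{\hat p(y),\ \min\{\hat p(y)e^{b^\circ(y)},\ \theta(y)\}\Big\}.$$

Thus optimism may raise a token's weight only as far as $\theta$. Step 3 uses no feedback from the current rollout, so $\pi_k$ is a fixed function of the prefix, as the protocol requires.

## 5 Theoretical Analysis

The regret is

$$\mathrm{Regret}(K)=\sum_{k=1}^K\mathbb E_{q\sim\mathcal D,\,\mathbf y\sim\pi_k}\Big[\sum_t\mathrm{KL}\big(\pi_k(\cdot|x_t)\,\|\,\pi^*(\cdot|x_t)\big)\Big].$$

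We use the two assumptions of Li et al.

**Assumption 1.** Given the history and the sampled token $y_{k,t}$, the noise $\xi_{k,t}$ is mean-zero and $\sigma$-sub-Gaussian.

**Assumption 2.** We have $r^*\in\mathcal R$, and all members of $\mathcal R$ take values in $[-B,B]$, where $B\ge1$.

**Theorem 1 (Regret of capped optimism).** *Under Assumptions 1 and 2, run Algorithm 1 with any one of the following caps. With probability at least $1-\delta$,*

$$\mathrm{Regret}(K)\le C\,(BTL+\Phi),$$

*where $C$ is universal and $\Phi$ is given in the same row.*

| Rule | Cap $\theta(y)$ | $\Phi$ |
|---|---|---|
| (a) | $\alpha D+\alpha^2s^2$, with $1/\alpha=\max\{A,(BAs^2n/\bar L)^{1/3}\}$ | $\Phi_a=BA\bar L+(BAs^2n)^{1/3}\bar L^{2/3}$ |
| (b) | $\infty$ | $\Phi_b=Bd(1+\sigma^2L)$ |
| (c) | $\alpha\,\pi^{\rm ref}(y\mid x)$, with $\alpha^2=e^B\bar L/(Bn)$ | $\Phi_c=Be^B\bar L+\sqrt{Be^Bn\bar L}$ |
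| (d) | $0$ | $\Phi_d=e^{2B}\bar L$ |

*Under rule (b), $\Phi_b$ may be replaced by $\sigma^2L+(B+\lambda+\sigma^2L)d_E$ for any $\lambda>0$. For fixed $B,\sigma,\lambda$, rule (b) also has regret $O(d_EL)$ with probability at least $1-\delta$.*

All four quantities are known in advance, so the learner can attain

$$\Psi=BTL+\min\{\Phi_a,\Phi_b,\Phi_c,\Phi_d\}.$$

**Theorem 2 (Matching lower bound).** *Let $A\ge2$, $B\ge2$, $\sigma\in[0,1]$, $N\ge3n$ and $d\ge60\log N$. Evaluate $\Psi$ at $L=\log N$. There are a query distribution, a reference policy on at most $A$ tokens, and a class of at most $N$ normalized functions, bounded by $B$ and of unit-scale eluder dimension at most $d$, with the following property. Under independent $\mathcal N(0,\sigma^2)$ noise, every learner has a target in the class for which*

$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{\min\{n,\Psi\}}{C'\log^2(3n)},$$

*where $C'$ is universal.*

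The proofs are in Appendices A and B.

**Remark 1 (The minimax rate).** Algorithm 1 never has regret above $6Bn$ (Lemma 1). Taking $\delta=1/N$ therefore gives expected regret $O(\Psi)$ under the conditions of Theorem 2. Hence $\Psi$ is the minimax rate up to $O(\log^2(3n))$ whenever $\Psi\le n$. For $\sigma=1$ and $B\ge\log n$, suppressing factors of $B$ and logarithms, this rate is

$$\log N\cdot\Big(T+\min\Big\{d,\ A+\big(AKT/\log N\big)^{1/3}\Big\}\Big).$$

In particular, the exponent $1/3$ cannot be lowered, even with two tokens.

**Remark 2 (Comparison with LSPD).** The explicit bound of Li et al. is

$$O\big([(B^2+\lambda)\log(2/\delta)+\sigma^2\log(2NK/\delta)]\,d_E\big).$$

The last claim of Theorem 1 recovers their stated rate without the $\log K$, although its hidden constant is exponential in $B$. Rows (a) and (b) are at most linear in $B$ and can be smaller than their bound by a factor of nearly $K$.

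Such a gain requires changing the algorithm. We adapt a standard counterexample to optimism (Foster and Rakhlin, 2023). Take $K$ equally likely queries, two tokens, no noise, and uniform $\pi^*=\pi^{\rm ref}$. Besides $r^*$, include for each query $j$ a model that uses probabilities $(3/4,1/4)$ throughout query $j$ and is uniform elsewhere. That model stays in LSPD's confidence set until query $j$ appears. LSPD therefore plays $(3/5,2/5)$ throughout each new query, and its expected regret is $\Omega(KT)$. Rules (a) and (b) both give $O(T\log(K/\delta))$.

## 6 Conclusion

The normalization of a teacher tells the student how much probability it has yet to find. Capping optimism by this quantity removes the eluder dimension at a cube-root cost, and that cost vanishes with exact feedback. Together with the other caps, this determines the minimax regret up to logarithmic factors in the range of Theorem 2. The algorithm enumerates $\mathcal R$, so the result is statistical rather than computational. We do not claim optimality for $\sigma>1$ or for $d$ much smaller than $\log N$.

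## Appendix A: Proofs for the Upper Bound

### A.1 Setup and a Reverse-KL Inequality

Fix a round and a prefix. Write $p=\pi^*(\cdot|x)$, $\pi=\pi_k(\cdot|x)$, and

$$W=\sum_yw(y),\quad \Delta=\log\frac{\hat p}p,\quad u=\log\frac wp,\quad\chi=\min\{1,\Delta^2/\sigma^2\},\quad J=\bar\sigma^2\,\mathbb E_\pi\chi.$$

Pointwise, $\min\{1,\Delta^2\}\le\bar\sigma^2\chi$ and $\min\{1,|\Delta|\}\le\chi+\sigma\sqrt\chi$. Since $\sigma=s\bar\sigma$, Jensen's inequality gives

$$\mathbb E_\pi\min\{1,\Delta^2\}\le J,\qquad \mathbb E_\pi\min\{1,|\Delta|\}\le J+s\sqrt J.\tag{1}$$

**Lemma 1.** *Let $\phi(u)=e^{-u}+u-1$. Then $\mathrm{KL}(\pi\|p)\le\mathbb E_\pi\phi(u)$ and $\mathrm{KL}(\pi\|p)\le6B$.*

*Proof.* We have $\mathrm{KL}(\pi\|p)=\mathbb E_\pi u-\log W$ and $\mathbb E_\pi e^{-u}=1/W$. The first claim follows from $-\log W\le1/W-1$. Since $|\Delta|\le2B$ and $b\le2B$, we have $-2B\le u\le4B$. Hence $W\ge e^{-2B}$, which gives the second claim. ∎

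### A.2 One-Step Bounds under Capped Optimism

**Lemma 2.** *Suppose $|\Delta(y)|\le b(y)$ for every $y$. Then*

$$\mathrm{KL}(\pi\|p)\le\begin{cases}20(BA+1/\alpha)J+17BA\alpha^2s^2&\text{under rule (a)},\\ J+2\,\mathbb E_\pi b^\circ&\text{under rule (b)},\\ (6B+1/\alpha)e^BJ+11B\alpha&\text{under rule (c)},\\ 2e^{2B}J&\text{under rule (d)}.\end{cases}$$

*Proof.* We use $\phi(u)\le u^2$ for $|u|\le1$, $\phi(u)\le u$ for $u\ge0$, and $\phi(u)\le e^{-u}$ for $u\le1$.

*Rule (b).* If $b(y)\le1$, then $u=\Delta\in[-1,1]$. Otherwise $u=\Delta+b\in[0,2b]$. Apply Lemma 1 and (1).

For the other rules, define the hidden and raised tokens by

$$H=\{y:w(y)<p(y)/e\},\qquad S=\{y:w(y)>\hat p(y)\}.$$

On $S$ we have $w\le\theta$. On $H$ we have $\Delta<-1$, so $b>1$ and $\hat pe^{b^\circ}\ge p>w$. The definition of $w$ and (1) then give

$$w\ge\theta\ \text{ on }H,\qquad \pi(H)\le J.\tag{2}$$

On $H$, we have $\phi(u)\le p/w$. On $S\setminus H$, we have $u\in[-1,4B]$, so $\phi(u)\le4B$. Elsewhere $u=\Delta\in[-1,2B]$, so $\phi(u)\le2B\min\{1,\Delta^2\}$. Therefore

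$$\mathrm{KL}(\pi\|p)\le2BJ+4B\,\pi(S)+p(H)/W.\tag{3}$$

*Rule (d).* Here $S$ is empty and $p\le e^{2B}w$. Thus $p(H)/W\le e^{2B}J$, and (3) gives the claim.

*Rule (c).* By (2), $w\ge\alpha e^{-B}p$ on $H$, so $p(H)/W\le e^BJ/\alpha$. Also $1\le eW+p(H)$, so $\pi(S)\le\alpha/W\le e\alpha+e^BJ$. Substitute both bounds into (3).

*Rule (a).* A median of a nonnegative variable is at most twice its mean. All members of $\mathcal R$ are normalized, so $\sum_y\hat p(y)\le2$. Since $\alpha\le1/A$,

$$W\le2+A\theta\le4,\qquad\pi(S)\le A\theta/W.$$

Outside $H$,

$$|p-\hat p|=\max\{p,\hat p\}(1-e^{-|\Delta|})\le e\,w\min\{1,|\Delta|\}.$$

Summing this inequality and using $\sum_yp(y)=1$ and (1), we obtain

$$\Big|1-\sum_y\hat p(y)-\sum_{y\in H}(p-\hat p)(y)\Big|\le eW(J+s\sqrt J).\tag{4}$$

This is the step at which the missing mass measures the hidden mass.

Suppose first that $H$ is empty. Then $W\ge1/e$, and (4) gives $D\le eW(J+s\sqrt J)$. Hence

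$$\theta/W\le e\big(J+\alpha s\sqrt J+\alpha^2s^2\big)\le\tfrac{3e}2(J+\alpha^2s^2).$$

By (3), $\mathrm{KL}(\pi\|p)\le19BAJ+17BA\alpha^2s^2$.

Suppose next that $H$ is nonempty. Then (2) gives $\theta/W\le J$. This yields $\pi(S)\le AJ$, $D/W\le J/\alpha$ and $\alpha^2s^2\le4J$. The last inequality implies $s\sqrt J\le2J/\alpha$. On $H$ we have $p\le2(p-\hat p)$, so (4) gives

$$p(H)/W\le2D/W+6(J+s\sqrt J)\le20J/\alpha.$$

By (3), $\mathrm{KL}(\pi\|p)\le6BAJ+20J/\alpha$. ∎

### A.3 Median Regression and Valid Widths

Put $f_r=r-r^*$, and define

$$G_{k,t}(r)=\sigma^{-2}\sum_{t'<t}f_r(z_{k,t'})^2,\qquad G_k(r)=\sigma^{-2}\sum_{t}f_r(z_{k,t})^2.$$

Call position $(k,t)$ *good* if $\mu_k(G_{k,t}>1)<1/4$, and *bad* otherwise. This is determined before $y_{k,t}$ is drawn.

**Lemma 3.** *With probability at least $1-\delta/2$:*

1. *At most $36L$ rollouts contain a bad position.*
2. *The sum of $\chi$ over the tokens sampled at good positions is at most $72L$.*
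3. *At every good position, $|\Delta(y)|\le b(y)$ for all $y$.*

*Proof.* Let $\mathcal F_{k-1}$ be the history before round $k$, and define

$$X_k(r)=\exp\Big(-\frac1{4\sigma^2}\sum_t\big[f_r(z_{k,t})^2-2f_r(z_{k,t})\xi_{k,t}\big]\Big).$$

Then $\mu_k(r)\propto\prod_{i<k}X_i(r)$.

Given $\mathcal F_{k-1}$ and a prefix, the remaining tokens of the rollout are drawn independently of the noise so far. Conditioning on the whole query and response therefore preserves Assumption 1. Applying it successively over $t$ gives

$$\mathbb E[X_k(r)\mid\mathcal F_{k-1},q_k,\mathbf y_k]\le e^{-G_k(r)/8}\le1-\tfrac19\min\{1,G_k(r)\}.\tag{5}$$

Let $h_k=\mathbb E_{\mu_k}\min\{1,G_k\}$ and $Z_k=\sum_r\prod_{i\le k}X_i(r)$. By (5), both

$$Z_k\exp\Big(\tfrac19\sum_{i\le k}h_i\Big)\qquad\text{and}\qquad\sum_r\prod_{i\le k}X_i(r)e^{G_i(r)/8}$$

are nonnegative supermartingales starting at $N$. By Ville's inequality, both stay below $e^L$ with probability at least $1-\delta/2$. The term $r=r^*$ shows that $Z_k\ge1$. On this event,

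$$\sum_kh_k\le9L,\qquad\mu_k\Big(\sum_{i<k}G_i>16L\Big)\le e^{-L}<\tfrac14\quad\text{for all }k,\tag{6}$$

where the second bound uses Markov's inequality under $\mu_k$.

*Claim 1.* A rollout with a bad position has $h_k\ge1/4$. Apply (6).

*Claim 2.* By the median property, at any pair $z$ at least half of $\mu_k$ satisfies $|f_r(z)|\ge|\Delta(z)|$. At a good position, at least a quarter of $\mu_k$ satisfies both this and $G_{k,t}\le1$. Hence

$$\chi(z_{k,t})\le4\,\mathbb E_{r\sim\mu_k}\big[\mathbf 1\{G_{k,t}(r)\le1\}\min\{1,f_r(z_{k,t})^2/\sigma^2\}\big].$$

For each $r$, the bracketed terms sum over $t$ to at most $\min\{2,G_k(r)\}$. Rollout $k$ therefore contributes at most $8h_k$, and (6) applies.

*Claim 3.* At a good position, (6) shows that more than half of $\mu_k$ satisfies

$$\sum_{z\in\mathcal Z}f_r(z)^2\le\sigma^2(16L+1)\le\beta^2.$$

Each such $r$ has $|f_r(x,y)|\le b(y)$ for all $y$. An interval holding more than half the mass contains every median. ∎

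### A.4 Proof of Theorem 1

We use a standard inequality, which also appears in the proof of Li et al. If $Y_i\in[0,Y_{\max}]$ are adapted, then with probability at least $1-\delta/4$,

$$\sum_i\mathbb E[Y_i\mid\text{past}]\le2\sum_iY_i+2Y_{\max}L.\tag{7}$$

It follows by applying Markov's inequality to the supermartingale obtained from $e^{-v}\le1-v/2$ on $[0,1]$.

**Summing the one-step bounds.** Write the bound in Lemma 2 as $\gamma J+\tau$, plus $2\mathbb E_\pi b^\circ$ under rule (b). Terms involving $b^\circ$ below are present only under that rule.

Apply (7) over positions to $\mathbf 1\{\text{good}\}(\gamma\bar\sigma^2\chi+2b^\circ)$, which is at most $\gamma\bar\sigma^2+4B$. Use Lemmas 2 and 3 at good positions and Lemma 1 at bad ones. This gives

$$\sum_{k,t}\mathrm{KL}\big(\pi_k(\cdot|x_{k,t})\|\pi^*(\cdot|x_{k,t})\big)\le146\gamma\bar L+n\tau+4\sum_{k,t}b^\circ(z_{k,t})+8BL+216BTL.$$

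Now apply (7) over rollouts, with $Y_{\max}=6BT$. With total probability at least $1-\delta$,

$$\mathrm{Regret}(K)=O\Big(BTL+\gamma\bar L+n\tau+\sum_{k,t}b^\circ(z_{k,t})\Big).\tag{8}$$

Substituting $\gamma$, $\tau$ and the stated values of $\alpha$ proves rows (a), (c) and (d).

**Counting large widths.** Under rule (b), $\gamma=1$ and $\tau=0$. Place the sampled pairs with $b>1$, in order, into $\lfloor\beta^2\rfloor+1$ lists. Each such pair has witnesses $r,r'$ whose squared distance on all earlier pairs is at most $\beta^2$. Their squared distance on some list is therefore at most one. Append the pair to that list.

Every list remains independent, so

$$\sum_{k,t}b^\circ(z_{k,t})\le2B(1+\beta^2)d.$$

Since $\bar L\le L+\sigma^2L$, (8) proves row (b).

The definition of $U$ also gives $b^2\le(\lambda+\beta^2)U_{k-1}^2$. Since $b^\circ\le\min\{2B,b^2\}$, we get $\sum b^\circ\le\max\{2B,\lambda+\beta^2\}d_E$. This proves the variant with $d_E$.

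**Fixed $B,\sigma,\lambda$.** Let $Y_k=\sum_t\phi(u(z_{k,t}))$. By Lemma 1, the regret is at most $\sum_k\mathbb E[Y_k|\mathcal F_{k-1}]$. Since $u\ge-2B$, we have $\phi(u)\le e^{2B}u^2/2$.

At every position, $|u|\le2\max_{r,r'}|r-r'|$, so $\phi(u)=O(\min\{1,U_0^2\})$. Any response can come first in the supremum defining $d_E$, so $Y_k=O(d_E)$ always. At good positions, $|u|\le2b$, so $\phi(u)=O(L\min\{1,U_{k-1}^2\})$. Lemma 3 now gives $\sum_kY_k=O(d_EL)$, and (7) completes the proof. ∎

### A.5 Covering-Number Extension

For an infinite class, run Algorithm 1 on a sup-norm net of its normalized members, with radius $\varepsilon\le s^2/(Bn)$ and centers among those members. Let $N$ be the size of the net. In the proof, replace $r^*$ by its nearest center.

The feedback then has bias at most $\varepsilon$. This multiplies the bounds in (5) by at most $\exp(B\varepsilon T/\sigma^2)$ per round, hence by at most $e$ in total. Changing the comparator costs at most $n\varepsilon\le1$ in regret. Rows (a)–(d) therefore hold with $L+1$ in place of $L$, in both the algorithm and the bounds.

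## Appendix B: Proofs for the Lower Bound

Throughout, $L=\log N$ and the conditions of Theorem 2 hold. Responses have exactly $T$ tokens. Expectations include a target drawn uniformly from the class.

### B.1 The Cost of Response Length

**Lemma 4.** *There is an admissible instance on which every learner has expected regret $\Omega(BT\min\{K,L\})$.*

*Proof.* Use $m_0=\min\{K,\lfloor\log_2N\rfloor\}$ equally likely queries, two tokens and a uniform reference. Each query has an independent hidden bit. The bit selects which token has probability $e^{-B}/2$ at all prefixes of that query. The rewards lie in $[-B,B]$, and the unit-scale eluder dimension is at most $2m_0\le d$.

Let $p,p'$ be the two possible token distributions. For any $\pi$,

$$\tfrac12\big(\mathrm{KL}(\pi\|p)+\mathrm{KL}(\pi\|p')\big)\ge-\log\sum_y\sqrt{p(y)p'(y)}\ge\frac{B-\log2}2\ge\frac B4.$$

In each round $k\le\lceil m_0/2\rceil$, the query is new with probability at least $1/2$. Its bit is then independent of the policy and the response. The expected regret is at least $m_0BT/16$. ∎

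### B.2 Hidden-Token Instances

Fix a universal $\eta\in(0,1/16]$ with $2(5\eta)^{1/4}\le e^{-24}$, and put $C_0=32/\eta$. For positive integers $a,g,m$ and a real $\Lambda\ge1$, set

$$\kappa=ag,\qquad M=\kappa m,\qquad\epsilon=\Lambda Mg/n,\qquad\rho=\sigma/\sqrt\kappa.$$

Assume that

$$\text{(i) }C_0\le\kappa\le e^{2B-\Lambda}/C_0,\qquad\text{(ii) }\epsilon\le\tfrac14\text{ and }a\epsilon\le\tfrac12e^B,\qquad\text{(iii) }g=1\text{ or }\Lambda\kappa\epsilon\le\sigma^2.$$

There are $gm$ *contexts*, divided into $m$ groups of size $g$. A query lists $T$ independent uniform contexts. At position $t$, each model depends on the prefix only through the $t$-th context.

The tokens are $0,1,\dots,a$. A *cell* is a context paired with a nonzero token, so each group has $\kappa$ cells. A model $\omega\in\Omega=[\kappa]^m$ marks one cell in each group.

Every cell has reference probability $\epsilon e^{-B}$. Given bits $\zeta_\omega(z)\in\{0,1\}$, define on cells

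$$r_\omega(z)=\begin{cases}B&\text{if }\omega\text{ marks }z,\\-B+\rho\,\zeta_\omega(z)&\text{otherwise.}\end{cases}$$

Token $0$ receives the remaining mass. By (i) and (ii), it has probability at least $1/2$ under the reference and under every model. All models are therefore normalized and bounded by $B$.

The bits $\zeta$ serve to lower the eluder dimension while giving the learner little information.

**Lemma 5.** *The unit-scale eluder dimension is at most $M$. If $\sigma>0$, the bits can be chosen so that it is also at most $8\kappa/\sigma^2+57m\log\kappa$.*

*Proof.* Two models differ by more than one exactly at the cells marked by one of them but not the other. Consider an independent sequence with witnesses $(\omega_i,\omega_i')$. These two models disagree on whether $z_i$ is marked, and agree on the marking of every earlier cell. The cells are therefore distinct, which proves the first claim.

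The edges $\{\omega_i,\omega_i'\}$ also form a forest. Indeed, if $i$ were the smallest index on a cycle, the marking of $z_i$ would change exactly once around that cycle.

Choose the bits independently and uniformly, and let $j=\lfloor4\rho^{-2}+28m\log\kappa\rfloor+1$. An independent sequence of length $2j$ supplies its first $j$ cells and its last $j$ edges. For any fixed $j$ distinct cells and any fixed forest of $j$ edges, the $j^2$ bits $\zeta_{\omega}(z)\oplus\zeta_{\omega'}(z)$ are independent and uniform.

For an edge in the sequence, each bit equal to one adds $\rho^2$ to the squared distance, unless both models mark that cell. Each edge thus has at most $\rho^{-2}+m\le j/4$ such bits. By Hoeffding's inequality, all $j$ edges meet this condition with probability at most $e^{-j^2/8}$.

There are at most $M^j|\Omega|^{2j}\le\kappa^{3mj}$ choices of cells and edges. Since $j>24m\log\kappa$, the union bound is below one. Some choice of bits therefore gives dimension at most $2j-1$. ∎

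**Lemma 6.** *For any choice of bits, every learner has expected regret at least $\eta\Lambda M/4$.*

*Proof.* A *miss* is a step that plays an unmarked cell. Stop the transcript at the $\lceil\eta M\rceil$-th miss, or after $n$ steps if there is none. Let $E$ be the event that at least $m/2$ marked cells have been played by then. Let $P$ be the joint law of $\omega$ and the stopped transcript.

**A comparison process.** Define $Q$ using the same learner and noise, but different feedback means. The mean is $B$ on marked cells and $-B$ on other cells. On token $0$ it is $\log((1-\bar v)/\pi^{\rm ref}(0))$, where

$$\bar v=\begin{cases}a\epsilon e^{-2B}&g>1,\\\epsilon+(a-1)\epsilon e^{-2B}&g=1.\end{cases}$$

Under $Q$, feedback depends on $\omega$ only through whether the played cells are marked. We may therefore draw independent uniform $R_1,\dots,R_m\in[\kappa]$ and declare the $R_i$-th distinct cell played in group $i$ to be marked.

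On $E$, the values $R_i-1$ of at least $m/2$ groups sum to at most $\eta M$. At least $m/4$ groups then have $R_i\le4\eta\kappa+1\le5\eta\kappa$. Hence

$$Q(E)\le2^m(5\eta)^{m/4}\le e^{-24m}.$$

**Change of measure.** If $\sigma=0$, then $g=1$, $\rho=0$ and $P=Q$. Otherwise, by the chain rule, $\mathrm{KL}(P\|Q)$ is the expected sum of squared differences of feedback means, divided by $2\sigma^2$.

Marked cells contribute nothing. Misses contribute at most $M\rho^2/(2\sigma^2)=m/2$. On token $0$, the means differ by at most

$$4\rho a\epsilon e^{-2B}+2\epsilon\,\mathbf 1\{g>1\text{ and the context has a marked cell}\}.$$

This uses $e^\rho-1\le2\rho$ and the fact that $\log(1-v)$ is 2-Lipschitz on $[0,1/2]$. Each step has a marked context with probability $1/g$. Token $0$ therefore contributes at most

$$\frac{16na^2\epsilon^2e^{-4B}}\kappa+\mathbf 1\{g>1\}\frac{4n\epsilon^2}{g\sigma^2}\le4\Lambda m\kappa^2e^{-4B}+4m\le\frac{9m}2,$$

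by (i)–(iii) and $n\epsilon=\Lambda\kappa mg$. Thus $\mathrm{KL}(P\|Q)\le5m$, and data processing gives

$$P(E)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(E))}\le\frac14.$$

**Counting costly steps.** Now consider the full run. Let $F$ be the number of misses. Let $V$ count the steps whose context contains a marked cell that has not been played earlier.

Each context has a binomial number of visits with mean $\nu=n/(gm)=\Lambda\kappa/\epsilon\ge64$. By Chebyshev's inequality, it has fewer than $\nu/2$ visits with probability at most $1/16$. By Markov's inequality, with probability at least $3/4$ this happens to fewer than $m/4$ marked contexts.

Intersect this event with $E^c$. With probability at least $1/2$, either $F\ge\eta M$ or $V\ge(m/4)(\nu/2)=n/(8g)$. Since $\epsilon n/(16g)=\Lambda M/16$,

$$\mathbb E[\Lambda F+\epsilon V/2]\ge\eta\Lambda M/2.\tag{9}$$

**From counts to regret.** A token with student probability $v$ and target probability $p$ contributes $v\log(v/p)-v+p\ge0$ to the KL divergence. For every real $\vartheta$,

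$$v\log(v/p)-v+p\ge\vartheta v-p(e^\vartheta-1).$$

Take $\vartheta=\Lambda$ on unmarked cells, where $p\le\epsilon e^{1-2B}$. Take $\vartheta=-1$ on marked cells not yet played, where $p=\epsilon$. There are at most $m$ first plays of marked cells, so

$$\mathbb E\,\mathrm{Regret}(K)\ge\mathbb E[\Lambda F+\epsilon V/2]-m-na\epsilon e^{1-2B+\Lambda}.$$

Since $na\epsilon=\Lambda M\kappa$, condition (i) bounds each subtracted term by $\eta\Lambda M/8$. Combining this with (9) proves the lemma. ∎

### B.3 Proof of Theorem 2

Put $\iota=\log(3n)$ and $m=\lfloor L/\iota\rfloor\ge L/(2\iota)$. Let $\Lambda=B$ if $B\ge\iota$, and $\Lambda=1$ otherwise. Define

$$\Gamma=\min\Big\{n,\ \max\{\Lambda Am,(\Lambda A\sigma^2n)^{1/3}m^{2/3}\},\ \Lambda d(1+\sigma^2m),\ \sqrt{\Lambda e^Bnm},\ \Lambda e^{2B-\Lambda}m\Big\}.$$

We have $\Lambda\ge B/\iota$ and $\min\{n,\Phi_c\}\le2\sqrt{Be^BnL}$. The last entry in $\Gamma$ is at least $n$ when $B\ge\iota$, and equals $e^{2B-1}m$ otherwise. Comparing entries gives

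$$\Gamma=\Omega\big(\min\{n,\Phi_a,\Phi_b,\Phi_c,\Phi_d\}/\iota^2\big).$$

Lemma 4 supplies an instance with regret $\Omega(\min\{n,BTL\})$. It remains to find one with regret $\Omega(\Gamma)$, since the harder of the two then proves the theorem.

Let $\kappa_0=\Gamma/(C_0\Lambda m)$. If $\kappa_0<2C_0$, then $\Gamma=O(\min\{n,BL\})$ and Lemma 4 suffices. Otherwise take

$$a=\min\{\lfloor\kappa_0\rfloor,A-1\},\qquad g=\lfloor\kappa_0/a\rfloor.$$

Then $\kappa_0/2\le\kappa\le\kappa_0$, and (i) follows from the last entry in $\Gamma$. We check the remaining requirements.

- **Conditions (ii) and (iii) when $g=1$.** Here (iii) is automatic. Also $\epsilon\le\Gamma/(C_0n)\le1/4$ and $a\epsilon\le\Gamma^2/(C_0^2\Lambda mn)\le e^B/2$.
- **Conditions (ii) and (iii) when $g\ge2$.** Here $a=A-1$ and $\kappa_0\ge A$, so $\Gamma>\Lambda Am$. Thus $\Gamma$ is at most the cube-root term. It follows that $\Lambda\kappa\epsilon=\Lambda^2\kappa^3m/(an)\le\sigma^2$, which is (iii). It also gives $\epsilon\le1/\kappa$, hence (ii).
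- **Class size.** Since $\kappa\le n$, we have $\kappa^m\le N$.
- **Eluder dimension.** We have $\kappa\le d(1/m+\sigma^2)/C_0$. If $\sigma^2\le1/m$, then $M\le d$. Otherwise Lemma 5 bounds the dimension by $16d/C_0+57L\le d$.

The instance is therefore admissible. By Lemma 6, its expected regret is at least $\eta\Lambda\kappa m/4\ge\eta\Gamma/(8C_0)$. ∎
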